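# Near-Optimal Strong Coresets for Hard and Soft Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strong coreset* is a weighted subset of a data set that preserves the cost of every clustering up to a factor $1\pm\varepsilon$. Lucic, Bachem and Krause constructed such coresets for $k$-clustering with any $\mu$-similar Bregman divergence in dimension $d$. Their size is $\mathcal O(dk^3/(\mu^2\varepsilon^2))$ for hard clustering and larger for soft clustering.

We show that, up to logarithmic factors, the size

$$m^*=\frac{k}{\mu\varepsilon^2}\,\min\Big\{d,\ \ d\sqrt{k\mu},\ \ \sqrt k,\ \ \frac1{\mu\varepsilon^2},\ \ 1+k\sqrt\mu,\ \ 1+\sqrt{dk\mu}\Big\}$$

suffices for both problems. In particular, the size is bounded independently of the dimension. We also prove a matching lower bound for both problems whenever $d$ and $k$ exceed logarithmic thresholds and $\varepsilon$ is below an absolute constant. The construction is importance sampling after an embedding that records each point together with its gradient.

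## 1 INTRODUCTION

Clustering summarizes data by a few representatives. A point is either assigned to one representative (hard clustering) or shared among several (soft clustering). The usual algorithms for both tasks read the data many times, which is expensive for large inputs. A *coreset* lets them run on a small weighted sample with a provable loss in accuracy.

*Bregman divergences* put K-Means, information-theoretic clustering and the estimation of exponential family mixtures into one framework (Banerjee et al., 2005). Lucic et al. (2016) gave one coreset construction for all Bregman divergences that are within a factor $\mu$ of a squared Mahalanobis distance. Since then, the optimal size for Euclidean K-Means in unrestricted dimension has been determined to be $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ (Cohen-Addad et al., 2022a,b; Huang et al., 2024; Hu et al., 2026; Prabhu et al., 2026b). These results do not transfer by comparison, because replacing a divergence by a squared distance changes costs by up to $1/\mu$.

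| | Hard clustering | Soft clustering |
|---|---|---|
| Lucic et al. (2016), as stated there | $dk^3/(\mu^2\varepsilon^2)$ | $d^2k^4/(\mu^2\varepsilon^2)$ |
| Their lemmas with the sampling theorem of Braverman et al. (2016) | $dk^2/(\mu\varepsilon^2)$ | $d^2k^5/(\mu\varepsilon^2)$ |
| This paper, upper and lower bound | $m^*$ | $m^*$ |

Table 1: Coreset sizes up to logarithmic factors. Note that $m^*\le k\min\{d,\sqrt k\}/(\mu\varepsilon^2)$.

**Our contributions.** We determine how the worst-case coreset size depends jointly on $d$, $k$, $\mu$ and $\varepsilon$. Specifically, we:

- construct coresets of size $\tilde{\mathcal O}(m^*)$ for hard clustering with every $\mu$-similar Bregman divergence,
- lower the bound on the total sensitivity from $\mathcal O(k/\mu)$ to $\tilde{\mathcal O}(k+\sqrt{k/\mu})$,
- show that the same sample is a coreset for soft clustering,
- prove a lower bound of $\tilde\Omega(m^*)$ for both problems.

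## 2 BACKGROUND

**Bregman divergence.** Let $\phi$ be strictly convex and differentiable on a convex set $\mathcal K\subseteq\mathbb R^d$. By passing to the affine hull, we assume that $\mathcal K$ has an interior point. We write

$$d_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle .$$

Expanding the definition gives the three-point identity

$$d_\phi(x,q)=d_\phi(x,p)+d_\phi(p,q)+\langle x-p,\nabla\phi(p)-\nabla\phi(q)\rangle. \tag{1}$$

**Definition 1 (Ackermann and Blömer, 2009)** *For $\mu\in(0,1]$, we call $d_\phi$ $\mu$-similar if some positive definite matrix $A=U^TU$ satisfies*

$$\mu\|U(p-q)\|^2\le d_\phi(p,q)\le\|U(p-q)\|^2\qquad\text{for all }p,q\in\mathcal K.$$

**Coresets.** Let $\mathcal X\subseteq\mathcal K$ consist of $n>k$ points. Each candidate solution, or *query*, defines a cost function $f:\mathcal X\to[0,\infty)$.

**Definition 2** *An $\varepsilon$-coreset for a family of cost functions is a subset $\mathcal C\subseteq\mathcal X$ with weights $w\ge0$ such that every $f$ in the family satisfies*

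$$\Big|\sum_{x\in\mathcal C}w(x)f(x)-\sum_{x\in\mathcal X}f(x)\Big|\le\varepsilon\sum_{x\in\mathcal X}f(x).$$

**Notation.** We write $\bar f$ for the average of $f$ over $\mathcal X$ and put $\mathcal L=\ln(k/(\mu\varepsilon))$. Tildes hide powers of $\mathcal L$. The letter $C$ and the relation $\lesssim$ stand for absolute constants.

## 3 STRONG CORESETS FOR HARD CLUSTERING

In hard clustering, the centers $q_1,\dots,q_k\in\mathcal K$ give the cost function $\min_jd_\phi(x,q_j)$. We treat the larger family in which every center carries an *offset*:

$$\mathcal F=\Big\{x\mapsto\min_{1\le j\le k}\big(d_\phi(x,q_j)+\xi_j\big)\ :\ q_j\in\mathcal K,\ \xi_j\ge0\Big\}.$$

The offsets will give the result for soft clustering.

### 3.1 Coreset construction algorithm

We keep the two-step design of Lucic et al. (2016), but change the geometry in which it operates.

**Step 1.** Put $\lambda=\ln(e/\mu)$ and $\kappa=8\sqrt{\lambda/\mu}$, and define

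$$u(x)=\sqrt{\mu/2}\;Ux,\qquad v(x)=\frac{U^{-T}\nabla\phi(x)}{\sqrt{32\lambda}},\qquad z(x)=(u(x),v(x))\in\mathbb R^{2d}.$$

Let $\rho(x,q)=\|z(x)-z(q)\|$. We compute a rough K-Means clustering of the embedded points by $D^2$-sampling (Arthur and Vassilvitskii, 2007).

**Step 2.** Half of the sampling probability is spread evenly over the clusters. The other half follows the cost of the rough clustering.

---

**Algorithm 1** Coreset construction

**Require:** $\mathcal X$, $k$, $m$, $\delta$, the embedding $z$

1. Run $D^2$-sampling with $k$ centers on $z(\mathcal X)$ independently $\lceil\log_2(2/\delta)\rceil$ times. Keep the cheapest run, with centers $b_1,\dots,b_k\in\mathcal X$ and clusters $B_1,\dots,B_k$.
2. Set $P_i=|B_i|/n$, $\ \Delta_i=|B_i|^{-1}\sum_{x\in B_i}\rho(x,b_i)^2$ and $\Delta=\sum_iP_i\Delta_i$.
3. For $x\in B_i$, set $r(x)^2=\rho(x,b_i)^2+\Delta_i$ and $s(x)=\dfrac{r(x)^2}{4\Delta}+\dfrac1{2kP_i}$. Then $\bar s=1$.
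4. Draw $x_1,\dots,x_m$ independently, choosing $x$ with probability $s(x)/n$.
5. **return** the points $x_h$ with weights $n/(m\,s(x_h))$, adding the weights of repeated points.

---

Once the points are embedded, the sampling distribution takes time $\mathcal O(nkd\log(1/\delta))$ to compute.

### 3.2 Analysis

**Theorem 1** *Let $d_\phi$ be $\mu$-similar, $\varepsilon\in(0,1/4)$ and $\delta\in(0,1/2)$. If*

$$m\ \ge\ C\Big(m^*\mathcal L^{11}+\frac{k+\sqrt{k/\mu}}{\varepsilon^2}\,\mathcal L^2\ln\frac1\delta\Big),$$

*then Algorithm 1 returns an $\varepsilon$-coreset for $\mathcal F$, and hence for hard clustering, with probability at least $1-\delta$.*

The proof is in Section C. It rests on two properties of the embedding (Section B). The divergence dominates $\rho^2$, and the last term of (1) is $\kappa$ times an inner product of embedded differences.

For each query, we sort the sample into levels according to the cost of a typical point in each cluster. A high level meets few clusters, so we can afford to describe a center by its cost at each of them. At a low level all costs are small, so it suffices to describe a center relative to one sample point. Balancing the two descriptions in a chaining argument produces the six terms of $m^*$.

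## 4 STRONG CORESETS FOR SOFT CLUSTERING

A soft query consists of centers $q_j\in\mathcal K$ and weights $\pi_j>0$ that sum to one. Its cost function is

$$f(x)=-\ln\sum_{j=1}^k\pi_j\exp(-d_\phi(x,q_j)). \tag{2}$$

### 4.1 Coresets for Bregman soft clustering

The earlier bounds for (2) are larger than those for hard clustering because they use the pseudo-dimension of mixtures. We instead write (2) as an average of members of $\mathcal F$.

**Theorem 2** *Every $\varepsilon$-coreset for $\mathcal F$ is an $\varepsilon$-coreset for soft clustering. Thus Theorem 1 holds for soft clustering with the same $m$.*

The proof is in Section D.

### 4.2 Estimation for exponential family mixtures

For a mixture of $k$ members of a regular exponential family, the negative log-likelihood of a point is (2) plus a term that does not involve the parameters (Banerjee et al., 2005). If the associated divergence is $\mu$-similar on $\mathcal K$, maximizing the weighted likelihood on the coreset therefore minimizes the parameter-dependent part up to a factor $(1+\varepsilon)/(1-\varepsilon)$. For Gaussians with a known common covariance we have $\mu=1$, and $\tilde{\mathcal O}(k\varepsilon^{-2}\min\{d,\sqrt k,\varepsilon^{-2}\})$ points suffice.

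## 5 OPTIMALITY OF THE CORESET SIZE

One divergence witnesses all terms of $m^*$. Let

$$\phi_\mu(x)=\sum_{i:\,x_i\ge0}\mu x_i^2+\sum_{i:\,x_i<0}x_i^2 .$$

This function is continuously differentiable, and its second derivative in each coordinate is $2\mu$ or $2$ away from zero. Its divergence is therefore $\mu$-similar on $\mathbb R^d$ with $A=I$.

**Theorem 3** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $\mu\in(0,1]$, for both hard and soft clustering with $d_{\phi_\mu}$.*

*i) If $k\ge C\ln(2k/\mu)$ and $d\ge C\mathcal L$, then some finite $\mathcal X\subset\mathbb R^d$ has no $\varepsilon$-coreset with fewer than $m^*/\mathcal L^C$ points.*

*ii) If $k\ge1$ and $d\ge1/(\mu\varepsilon^2)$, then some finite $\mathcal X\subset\mathbb R^d$ has no $\varepsilon$-coreset with fewer than $k/(C\mu\varepsilon^2)$ points.*

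The proof is in Section E. Part ii) covers the small values of $k$ excluded from part i). In unrestricted dimension, the optimal size for all $k$, all $\mu$ and all $\varepsilon\le\varepsilon_0$ is therefore

$$\tilde\Theta\Big(\frac k{\mu\varepsilon^2}\min\Big\{\sqrt k,\ \frac1{\mu\varepsilon^2},\ 1+k\sqrt\mu\Big\}\Big).$$

When $\varepsilon^2\le1/(\mu\sqrt k)$, this has three regimes:

| $\mu\ge k^{-1}$ | $k^{-2}\le\mu\le k^{-1}$ | $\mu\le k^{-2}$ |
|---|---|---|
| $k^{3/2}/(\mu\varepsilon^2)$ | $k^2/(\sqrt\mu\,\varepsilon^2)$ | $k/(\mu\varepsilon^2)$ |

## 6 OTHER RELATED WORK

Ackermann and Blömer (2009) obtained weak coresets for $\mu$-similar divergences. Feldman et al. (2020) gave dimension-independent summaries for a restricted class of these divergences, with size exponential in $1/\varepsilon$. The constructions of Bachem et al. (2018) and Chhaya et al. (2020) allow an additional additive error. Sensitivity sampling is due to Langberg and Schulman (2010) and Feldman and Langberg (2011).

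Several ideas in our upper bound come from Euclidean coresets: subtracting a constant on each cluster, chaining, and trading the number of expensive clusters against the variance (Cohen-Addad et al., 2021, 2022a,b; Huang et al., 2024; Bansal et al., 2024). Offsets appear as dual variables in coresets for capacitated clustering (Prabhu et al., 2026a). Acharyya et al. (2013) combine points and gradients to obtain metrics from symmetrized Bregman divergences. Lemma 1 replaces the standard co-coercivity inequality, which can fail on proper convex domains (Drori, 2020). Theorem 2 uses the classical Gumbel-max identity (see Hazan and Jaakkola, 2012).

Our lower bound extends the Euclidean instances of Huang et al. (2024) and Hu et al. (2026). From them we take distant copies, centers shared between clusters, four-wise independent parity tests, and the subtraction of two queries. We add the divergence $d_{\phi_\mu}$, which amplifies the tests, and guard centers, which let a query select a small part of every cluster.

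## 7 CONCLUSION

Hard and soft clustering with $\mu$-similar Bregman divergences have the same worst-case coreset size up to logarithmic factors, and one sampling algorithm attains it. We have not optimized those factors, and the bound of Lucic et al. (2016) has none. The lower bound concerns weighted subsets and the worst divergence in the class. Particular divergences, and values of $d$ or $k$ below the thresholds of Theorem 3, may allow smaller coresets.

# A BACKGROUND

We use four standard facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013). Here $x_1,\dots,x_m$ are i.i.d. on a finite set, the $\sigma_h$ are independent uniform signs, and $\|g\|_m^2=\frac1m\sum_hg_h^2$.

**Fact 1 (Symmetrization)** *For any bounded class of functions,*

$$\mathbb E\sup_g\Big|\frac1m\sum_hg(x_h)-\mathbb Eg\Big|\le2\,\mathbb E\sup_g\Big|\frac1m\sum_h\sigma_hg(x_h)\Big|.$$

**Fact 2 (Dudley)** *Let $\mathcal G\subset\mathbb R^m$ lie in the $\|\cdot\|_m$-ball of radius $D$ around zero and have covering numbers $\mathcal N(\zeta)$ in this norm. For $0<\zeta_0\le D$,*

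$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_h\sigma_hg_h\Big|\lesssim\zeta_0+\frac1{\sqrt m}\int_{\zeta_0}^D\sqrt{\ln(2\mathcal N(\zeta))}\,d\zeta .$$

**Fact 3 (Talagrand, Bernstein)** *For a class of functions with values in $[0,S]$ and mean one, let $Z=\sup_g|\frac1m\sum_hg(x_h)-1|$. With probability at least $1-e^{-\tau}$,*

$$Z\le2\,\mathbb EZ+C\big(\sqrt{S\tau/m}+S\tau/m\big).$$

*If the class has $k$ members, then $\mathbb EZ\lesssim\sqrt{S\ln(2k)/m}+S\ln(2k)/m$.*

**Fact 4 (Volume bound, dual Sudakov inequality)** *Let $p_1,\dots,p_m\in\mathbb R^d$ and $\eta\in(0,1]$. A Euclidean ball of radius $R$ can be split into at most $\exp(C\min\{d\ln(2/\eta),\eta^{-2}\ln(2m)\})$ parts such that any $\gamma,\gamma'$ in one part satisfy $|\langle p_h,\gamma-\gamma'\rangle|\le\eta R\|p_h\|$ for all $h$.*

The second bound in Fact 4 is the dual Sudakov inequality for the seminorm $\max_{p_h\neq0}|\langle p_h,\cdot\rangle|/\|p_h\|$, whose Gaussian mean is at most $\sqrt{2\ln(2m)}$.

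# B ANALYSIS OF THE EMBEDDING

After the substitution $x\mapsto Ux$, we may assume $A=I$.

**Lemma 1** *For all $p,q\in\mathcal K$, we have $\|\nabla\phi(p)-\nabla\phi(q)\|^2\le16\lambda\,d_\phi(p,q)$.*

**Proof** Suppose that $\mathcal K$ contains the closed ball of radius $\tau>0$ around $p$. For a unit vector $e$, identity (1) gives

$$0\le d_\phi(p-\tau e,q)\le\tau^2+d_\phi(p,q)-\tau\langle e,\nabla\phi(p)-\nabla\phi(q)\rangle .$$

Hence

$$\|\nabla\phi(p)-\nabla\phi(q)\|\le\tau+d_\phi(p,q)/\tau. \tag{3}$$

Now let $p\ne q$ be interior points. For a large integer $J$, put $p_j=p+\frac jJ(q-p)$ and $D_j=d_\phi(p_{j-1},p_j)$. Since $\sqrt{D_j}\le\|p-q\|/J$, we can apply (3) with $\tau=\sqrt{D_j}$ to get $\|\nabla\phi(p_{j-1})-\nabla\phi(p_j)\|\le2\sqrt{D_j}$. By (1),

$$d_\phi(p,p_j)-d_\phi(p,p_{j-1})=D_j+(j-1)\big(D_j+d_\phi(p_j,p_{j-1})\big)\ge jD_j .$$

Thus $\sum_jjD_j\le d_\phi(p,q)$. We split the sum at $J\sqrt\mu$ and use Cauchy–Schwarz on the second part:

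$$\sum_{j=1}^J\sqrt{D_j}\le\sqrt\mu\,\|p-q\|+\Big(d_\phi(p,q)\sum_{J\sqrt\mu<j\le J}\frac1j\Big)^{1/2}\le(1+\sqrt\lambda)\sqrt{d_\phi(p,q)} .$$

As $\lambda\ge1$, this proves the claim for interior points.

For general $q$, take a closed ball in $\mathcal K$ with center $o$ and radius $R$. The point $q_t=q+t(o-q)$ is the center of a ball of radius $tR$ in $\mathcal K$. By (3), $\|\nabla\phi(q_t)-\nabla\phi(q)\|\le tR+t\|o-q\|^2/R$, which tends to zero with $t$. Also $\phi(q_t)\to\phi(q)$, because $d_\phi(q_t,q)\to0$. Approximating both $p$ and $q$ in this way finishes the proof. ∎

**Lemma 2** *For all $x,p,q\in\mathcal K$ and $f\in\mathcal F$,*

$$\rho(x,q)^2\le d_\phi(x,q), \tag{4}$$

$$d_\phi(x,q)=d_\phi(x,p)+d_\phi(p,q)+\kappa\langle u(x)-u(p),v(p)-v(q)\rangle, \tag{5}$$

$$f(x)\le f(p)+\kappa\rho(x,p)\sqrt{f(p)}+\kappa\rho(x,p)^2. \tag{6}$$

**Proof** By Definition 1 and Lemma 1, each of $u$ and $v$ contributes at most $d_\phi(x,q)/2$ to $\rho(x,q)^2$. This gives (4). Identity (5) is (1) rescaled. Setting $q=x$ in (5) shows $d_\phi(x,p)\le\kappa\rho(x,p)^2$. For (6), apply (5) to the center $q$ that attains $f(p)$, and note that $\|v(p)-v(q)\|^2\le f(p)$ by (4). ∎

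The expected cost of $D^2$-sampling is at most $8(\ln k+2)$ times the optimal K-Means cost (Arthur and Vassilvitskii, 2007). By (4), the optimal average K-Means cost of $z(\mathcal X)$ is at most $\bar f$ for every $f\in\mathcal F$. Markov's inequality therefore shows that, with probability at least $1-\delta/2$,

$$\Delta\le\alpha\bar f\quad\text{for all }f\in\mathcal F,\qquad\text{where }\alpha=16(\ln k+2). \tag{7}$$

# C HARD CLUSTERING

We fix a rough clustering that satisfies (7). Since $n>k$ and $z$ is injective, $\Delta>0$.

## C.1 Sensitivity

For $f\in\mathcal F$, let

$$a_i=\min\{f(p):p\in B_i,\ \rho(p,b_i)^2\le2\Delta_i\}.$$

Let $c$ be the smallest number of the form $4\Delta\cdot2^j$, with integer $j\ge0$, that is at least $2\bar f$. By (7), $2\bar f\le c\le4\alpha\bar f$. For $x\in B_i$, define

$$F(x)=\frac{f(x)}{c\,s(x)},\qquad y_i=\frac{2kP_ia_i}c,\qquad Y(x)=\frac{a_i}{c\,s(x)}=\frac{y_i}{2kP_i\,s(x)} .$$

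All of these quantities depend on $f$.

**Lemma 3** *For every $f\in\mathcal F$ and $x\in B_i$:*

*i) $\sum_jP_ja_j\le2\bar f$, $\ \sum_jy_j\le2k$, and $Y(x)\le y_i$.*

*ii) $|F(x)-Y(x)|\le\sqrt{4\Delta/c}\,\big(2\kappa\sqrt{Y(x)}+4\kappa\big)$.*

*iii) $f(x)/\bar f\le S\,s(x)$, where $S=C\alpha(k+\kappa\sqrt k)$. In particular, the total sensitivity is at most $S$.*

**Proof** i) By Markov's inequality, the minimum defining $a_i$ ranges over at least half of $B_i$. So $a_i$ is at most twice the average of $f$ on $B_i$. The other claims follow from $c\ge2\bar f$ and $2kP_is(x)\ge1$.

ii) The point $p$ that attains $a_i$ satisfies $\rho(x,p)\le\rho(x,b_i)+\sqrt{2\Delta_i}\le2r(x)$. We apply (6) with the cheaper of $x$ and $p$ on the right-hand side and obtain

$$|f(x)-a_i|\le2\kappa r(x)\sqrt{a_i}+4\kappa r(x)^2 .$$

Now divide by $c\,s(x)$ and use $r(x)^2\le4\Delta s(x)$ and $4\Delta\le c$.

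iii) We have $f(x)/(\bar fs(x))\le4\alpha F(x)$, and $F(x)\le2k+2\kappa\sqrt{2k}+4\kappa$ by i) and ii). ∎

## C.2 Covering numbers

Fix the sample $x_1,\dots,x_m$. For a large absolute constant $C_1$, put

$$\omega=\frac1{\lceil C_1mk\kappa^2\rceil},\qquad\Gamma=\ln\frac1\omega,\qquad M=1+\sup_{f\in\mathcal F}\frac1m\sum_h(F+Y)(x_h).$$

If $c>4\Delta/\omega^2$, then $|F-Y|\le1/m$ everywhere by Lemma 3. In this subsection we consider only the remaining functions $f$.

**Types.** Round each $y_i$ down to a multiple $y_i^\circ$ of $\omega$, and put $Y^\circ(x)=y_i^\circ/(2kP_is(x))$ on $B_i$. Then $0\le Y-Y^\circ\le\omega$. The *type* of $f$ is $(c,y_1^\circ,\dots,y_k^\circ)$. It determines $Y^\circ$, and there are $\exp(\mathcal O(k\Gamma))$ types.

**Levels.** Let $I_1=\{h:Y^\circ(x_h)<2\}$. For powers of two $2\le t\le2k$, let $I_t=\{h:t\le Y^\circ(x_h)<2t\}$. These sets partition $\{1,\dots,m\}$ and depend only on the type. Let $g_{f,t}\in\mathbb R^m$ have entries $(F-Y^\circ)(x_h)$ on $I_t$ and zero elsewhere. Put

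$$T_t=2t+9\kappa\sqrt t,\qquad V_t=\min\{\kappa^2,\kappa\sqrt t\}.$$

By Lemma 3 i), the points indexed by $I_t$ lie in at most $2k/t$ clusters. By Lemma 3 ii), they satisfy $|F-Y^\circ|\le9\kappa\sqrt t$, and so $F\le T_t$. We also have $|I_t|\le mM/t$ and $|F-Y^\circ|\le F+Y$. Consequently,

$$\frac1m\sum_h|(g_{f,t})_h|\le\frac{9\kappa M}{\sqrt t},\qquad\|g_{f,t}\|_m^2\le81V_tM. \tag{8}$$

**Lemma 4** *Fix $t$, and let $\mathcal N(\zeta)$ be the covering number of the set of all vectors $g_{f,t}$ in $\|\cdot\|_m$. For $\sqrt M/m\le\zeta\le9\sqrt{V_tM}$,*

$$\zeta^2\ln(2\mathcal N(\zeta))\lesssim k\Gamma M\,\Psi_t,\qquad\text{where }\Psi_t=\min\Big\{dV_t,\ \kappa^2T_t,\ \frac{kV_t}t+\kappa^2\Big\}.$$

**Proof** Fix a type with $I_t\ne\emptyset$ and a precision $\eta\in[\omega,1]$. Write $T=T_t$ and $c_h=c\,s(x_h)$. Since $T\le17k\kappa$, we have $T+\kappa\sqrt T+\kappa\le1/\omega$.

The numbers $j\omega c_h$, for $h\in I_t$ and integers $0\le j\le\omega^{-2}$, cut $[0,\infty)$ into $\exp(\mathcal O(\Gamma))$ intervals. We take the bounded intervals to be closed on the right. A number that is at most $c_h/\omega$ then lies in an interval of length at most $\omega c_h$.

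Call a function $e=d_\phi(\cdot,q)+\xi$ with $\xi\ge0$ a *piece*. Call $h\in I_t$ *relevant* for $e$ if $e(x_h)\le Tc_h$. We label the pieces in two ways.

Both labels record a point $x_*$ that minimizes $e$ over $\{x_h:h\in I_t\}$, and the interval containing $e(x_*)$. If this interval is unbounded, no index is relevant and we record nothing more. Otherwise let $E$ be its right endpoint and let $\gamma=v(x_*)-v(q)$. By (4), $\gamma$ lies in the ball of radius $\sqrt E$ around zero. For every relevant $h$,

$$E\le e(x_h)+\omega c_h .$$

If two pieces $e,e'$ have the same $x_*$, then (5) shows that for all $x,p\in\mathcal K$,

$$e'(x)-e(x)=e'(p)-e(p)+\kappa\langle u(x)-u(p),\gamma'-\gamma\rangle. \tag{9}$$

*First labeling.* Split the ball of radius $\sqrt E$ by Fact 4, applied to the vectors $u(x_h)-u(x_*)$, and record the part containing $\gamma$. There are $\exp(\mathcal O(\Gamma\min\{d,\eta^{-2}\}))$ labels. By (4) and the choice of $x_*$,

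$$\|u(x_h)-u(x_*)\|\le\rho(x_h,q)+\rho(x_*,q)\le2\sqrt{e(x_h)}\qquad(h\in I_t).$$

If $e$ and $e'$ share a label and $h$ is relevant for $e$, then (9) with $p=x_*$ gives

$$e'(x_h)-e(x_h)\le\omega c_h+2\kappa\eta\,(e(x_h)+\omega c_h). \tag{10}$$

*Second labeling.* Let $B_{i(h)}$ be the cluster containing $x_h$. Apply Fact 4 to the vectors $u(x_h)-u(b_{i(h)})$ instead. In addition, record the interval containing $e(b_i)$ for each of the at most $2k/t$ clusters that occur in $I_t$. There are $\exp(\mathcal O(\Gamma(k/t+\eta^{-2})))$ labels.

We have $\rho(x_h,b_{i(h)})^2\le c_h$. For relevant $h$, inequality (6) applied to $e$ therefore gives $e(b_{i(h)})\le(T+\kappa\sqrt T+\kappa)c_h\le c_h/\omega$. If $e$ and $e'$ share a label and $h$ is relevant for $e$, then (9) with $p=b_{i(h)}$ gives

$$e'(x_h)-e(x_h)\le\omega c_h+\kappa\eta\sqrt{c_h(e(x_h)+\omega c_h)}. \tag{11}$$

*From pieces to queries.* Suppose that $f$ and $f'$ have the fixed type and that their $k$ pieces have matching labels. For $h\in I_t$, the index $h$ is relevant for the piece attaining $f(x_h)$ and for the piece attaining $f'(x_h)$. We apply (10) or (11) to the piece attaining the smaller of these two values. At $x_h$ this yields, respectively,

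$$|F-F'|\le\omega+2\kappa\eta(F+\omega)\qquad\text{or}\qquad|F-F'|\le\omega+\kappa\eta\sqrt{F+\omega}.$$

Recall that $\frac1m\sum_hF(x_h)\le M$, that $F\le T$ on $I_t$, and that $\omega\le\eta$. Hence $\|g_{f,t}-g_{f',t}\|_m$ is $\mathcal O(\kappa\eta\sqrt{TM})$ for the first labeling and $\mathcal O(\kappa\eta\sqrt M)$ for the second.

To obtain a $\zeta$-cover, take $\eta$ to be a small absolute constant times $\zeta/(\kappa\sqrt{TM})$ or $\zeta/(\kappa\sqrt M)$, respectively. Both values lie in $[\omega,1]$ if $C_1$ is large. Counting types and $k$-tuples of labels gives

$$\ln(2\mathcal N(\zeta))\lesssim k\Gamma\min\Big\{d,\ \frac{\kappa^2TM}{\zeta^2},\ \frac kt+\frac{\kappa^2M}{\zeta^2}\Big\}.$$

Multiply by $\zeta^2$ and use $\zeta^2\le81V_tM$. ∎

**Lemma 5** *Let $C_2\ge1$ be an absolute constant and $t_*=(C_2\alpha\kappa/\varepsilon)^2$. For $1\le t\le\min\{2k,t_*\}$, we have $k\Psi_t\lesssim\alpha^2\lambda^2\varepsilon^2m^*$.*

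**Proof** We bound $\Psi_t$ in six ways.

1. $\Psi_t\le dV_t\le d\kappa^2$.
2. $\Psi_t\le dV_t\le d\kappa\sqrt{2k}$.
3. Since $V_t\max\{t,\kappa\sqrt t\}=\kappa^2t$, the product of $\kappa^2T_t$ and $kV_t/t$ is $\mathcal O(k\kappa^4)$. So $\Psi_t\lesssim\kappa^2\sqrt k$.
4. Since $t\le t_*$, we have $\Psi_t\le\kappa^2T_t\lesssim\alpha^2\kappa^4/\varepsilon^2$.
5. Since $kV_t/t\le k\kappa$, we have $\Psi_t\le\kappa^2+k\kappa$.
6. The product of $dV_t$ and $kV_t/t$ is at most $dk\kappa^2$. So $\Psi_t\le\kappa^2+\kappa\sqrt{dk}$.

Substituting $\kappa^2=64\lambda/\mu$ gives the six terms of $m^*$, in order. ∎

## C.3 Proof of Theorem 1

For a function $g$ on $\mathcal X$, write $\hat g=\frac1m\sum_hg(x_h)/s(x_h)$. This is an unbiased estimator of $\bar g$. Let

$$Z=\sup_{f\in\mathcal F}|\hat f/\bar f-1|,\qquad Z'=\max_i\big|\hat{\mathbf 1}_{B_i}/P_i-1\big| .$$

We must show that $Z\le\varepsilon$.

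The functions $\mathbf 1_{B_i}/(P_is)$ take values in $[0,2k]$ and have mean one under the sampling distribution. As $m^*\ge k/\varepsilon^2$, Fact 3 gives $\mathbb EZ'\le\varepsilon/64$. By Lemma 3 i) and $c\ge2\bar f$, we also have $M\le3+Z+Z'$.

Split $f$ into $\sum_ia_i\mathbf 1_{B_i}$ and the remainder $c\,s\,(F-Y)$. By Lemma 3 i), the first part is estimated with error at most $2Z'\bar f$. For the remainder we use Fact 1 and $c\le4\alpha\bar f$. This gives

$$\mathbb EZ\le2\,\mathbb EZ'+8\alpha\,\mathbb E\mathcal R,\qquad\text{where }\mathcal R=\mathbb E_\sigma\sup_f\Big|\frac1m\sum_h\sigma_h(F-Y)(x_h)\Big| .$$

The functions excluded in Section C.2 contribute at most $1/m$ to $\mathcal R$. For the others, $F-Y$ differs from $\sum_tg_{f,t}$ by at most $\omega\le1/m$ at each sample point.

By (8), the levels $t>t_*$ together contribute $\mathcal O(\kappa M/\sqrt{t_*})$. There are $\mathcal O(\Gamma)$ other levels. For each of them we apply Fact 2 with $\zeta_0=\sqrt M/m$ and $D=9\sqrt{V_tM}$. Since $\ln(D/\zeta_0)\lesssim\Gamma$, Lemma 4 bounds its contribution by $\mathcal O(\Gamma\sqrt{k\Gamma M\Psi_t/m})$. With Lemma 5 and $M\ge1$, we obtain

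$$\mathcal R\le M\Big(\frac1m+\frac{C\varepsilon}{C_2\alpha}+C'\alpha\lambda\Gamma^{5/2}\varepsilon\sqrt{\frac{m^*}m}\Big),$$

where only $C'$ depends on $C_2$.

Write $m=\tau m^*\mathcal L^{11}$. We have $\alpha,\lambda\lesssim\mathcal L$. For $\tau\ge e$ we also have $\Gamma\lesssim\mathcal L\ln\tau$, because $m^*\le k^{3/2}/(\mu\varepsilon^2)$. Choosing first $C_2$ and then the constant in Theorem 1 large enough gives $8\alpha\mathcal R\le\varepsilon M/64$. Hence

$$\mathbb EZ\le\frac\varepsilon{32}+\frac\varepsilon{64}(4+\mathbb EZ).$$

By Lemma 3 iii), the functions $f/(\bar fs)$ take values in $[0,S]$ with $S\lesssim\mathcal L^2(k+\sqrt{k/\mu})$. In particular $\mathbb EZ$ is finite, and so $\mathbb EZ\le\varepsilon/8$. Fact 3 and the second term in the bound on $m$ now give $Z\le\varepsilon$ with probability at least $1-\delta/2$. A union bound with (7) completes the proof. ∎

# D SOFT CLUSTERING

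**Proof of Theorem 2** Let $G_1,\dots,G_k$ be independent with distribution function $\exp(-e^{-t})$. Multiplying distribution functions shows that, for real $\beta_j$, the maximum $\max_j(\beta_j+G_j)$ has the same law as $G_1+\ln\sum_je^{\beta_j}$.

Given a soft query, put $H_j=\ln\pi_j+G_j$ and $\xi_j=\max_lH_l-H_j$. These random offsets are non-negative and do not depend on $x$. For every $x$,

$$\begin{aligned}\mathbb E\min_j\big(d_\phi(x,q_j)+\xi_j\big)&=\mathbb E\max_lH_l-\mathbb E\max_j\big(H_j-d_\phi(x,q_j)\big)\\&=-\ln\sum_j\pi_je^{-d_\phi(x,q_j)} .\end{aligned}$$

A coreset for $\mathcal F$ satisfies the inequality of Definition 2 for every value of the offsets. Taking expectations gives the same inequality for (2). ∎

# E LOWER BOUND

Apart from $d,k,\mu,\varepsilon,m^*$ and $\mathcal L$, the notation of this section is local. Put $\nu=\mu^{-1/2}$, and measure all costs in units of $\mu$.

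## E.1 Preliminaries

Our data points have non-negative coordinates. For non-negative vectors $p,g$ with disjoint supports, the *center $(p,g)$* is the point $p-\sqrt\mu\,g$. A computation in each coordinate shows that its cost at $x\ge0$ is

$$\|x-p\|^2+\|g\|^2+2\nu\langle g,x\rangle. \tag{12}$$

Each data set consists of copies of one configuration, translated far apart along the positive part of an extra coordinate. Every query places at least one center in each copy, so points only use centers of their own copy. We describe points and centers in local coordinates. Unused centers are placed far away, and unused coordinates are zero.

It suffices to prove both parts of Theorem 3 for weighted subsets that preserve the *hard* costs of the queries below up to $1\pm2\varepsilon$. To see this, note that every point has cost at least one in each of these queries. With weights $\pi_j=1/k$, the soft cost of a point exceeds its hard cost by an amount in $[0,\mu^{-1}\ln k]$, in our units. Multiplying all points and centers by $\tau>0$ multiplies the hard costs by $\tau^2$. For large $\tau$, soft and hard costs thus agree pointwise up to a factor $1+\varepsilon/4$. An $\varepsilon$-coreset of either kind for the scaled set then preserves these hard costs up to $1\pm2\varepsilon$.

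**Proof of Theorem 3 ii)** Let $N=\lfloor\nu^2/(256\varepsilon^2)\rfloor$. Take $k$ copies of $\{e_1,\dots,e_N\}\subset\mathbb R^{N+1}$, so that $n=kN$. Suppose that a coreset omits $o$ points and has total weight $w$.

First place the center $(0,e_{N+1})$ in every copy. All points have cost $2$, so $w\le(1+2\varepsilon)n$.

Next place a center $(0,g)$ in every copy, where $g_a=1/\sqrt N$ if $e_a$ is omitted from that copy and $g_a=0$ if it is kept. Choose $g_{N+1}$ so that $\|g\|=1$. By (12), kept points still cost $2$, while omitted points cost $2+2\nu/\sqrt N$. Hence $(1-2\varepsilon)(n+\nu o/\sqrt N)\le w$.

Together these inequalities give $o\le8\varepsilon n\sqrt N/\nu\le n/2$. ∎

## E.2 The instance

**Reduced parameters.** Let $b=\lceil6\log_2(1/\varepsilon)\rceil+1$. By the Gilbert–Varshamov bound, for some $\beta=\mathcal O(\ln(2k/\mu))$ there are $\lceil\max\{k,\nu\}\rceil$ binary words of length $\beta$ at pairwise Hamming distance at least $\beta/4$. We define:

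- $k_0$ and $d_0$ as the largest powers of four that are at most $k/(\beta+3)$ and $d/2$, respectively,
- $\nu_0$ as the largest power of two that is at most $\max\{1,\nu/(12b^2\sqrt\beta)\}$,
- $\eta$ as the smallest number $2^j$, $j\in\mathbb Z$, that is at least $2000b^3\varepsilon$.

Under the assumptions of Theorem 3 i), we have $k_0,d_0\ge1$, $\ \eta\le1$ and $4\beta+b+2\le d/2$. The numbers $k_0,d_0,\nu_0,\eta$ are within factors $\mathcal L^{\mathcal O(1)}$ of $k,d,\nu,\varepsilon$.

**Lemma 6** *Let $G,L,\ell\ge1$ be powers of two such that*

$$\ell\le d_0,\qquad\nu_0^2\le GL^2\le\nu_0^2/\eta^2,\qquad GL^2=\nu_0^2\ \text{ if }L>1 .$$

*Suppose also that one of the following holds:*

$$\text{(A)}\ \ G\ell\le k_0\text{ and }\ell\le GL^2,\qquad\qquad\text{(B)}\ \ G\le k_0\text{ and }\ell\le L .$$

*Then there is a set of $n=k_0\nu_0^2\eta^{-2}\,\ell/L$ points in $\mathbb R^d$ whose hard and soft $\varepsilon$-coresets all have at least $n/2$ points.*

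**Proof** Put

$$T=GL,\qquad W=\nu_0\sqrt G,\qquad N=\frac{\nu_0^2}{\eta^2GL^2}.$$

Then $W\le T$, the number $N$ is an integer in $[1,\varepsilon^{-2}]$, and $T\sqrt N/W=1/\eta$. In case (A), let $R=\sqrt T$ and $\Pi=\{Re_1,\dots,Re_\ell\}$. In case (B), let $R=1$ and $\Pi=\{0\}$. In both cases,

$$R^2\le T,\qquad\ell\le R^2L,\qquad G|\Pi|\le k_0 .$$

*Points.* Choose $\mathcal A\subset\{0,1\}^b$ of size $N$ such that any four or fewer of its members are linearly independent over $\mathbb F_2$. A greedy choice works, since each new vector must avoid at most $N^3<2^b$ sums.

If $\gamma$ is the $j$-th code word, let $c_j=(\gamma,\mathbf 1-\gamma)/\sqrt\beta$ and $c_j'=(\mathbf 1-\gamma,\gamma)/\sqrt\beta$. These are unit vectors with $\langle c_j',c_j\rangle=0$ and $\langle c_j',c_{j'}\rangle\ge1/4$ for $j'\ne j$.

The data set consists of $G$ copies of the configuration

$$x=(Re_i,\ c_l,\ c_j,\ a,\ 0),\qquad1\le i\le\ell,\quad1\le l\le L,\quad1\le j\le k_0,\quad a\in\mathcal A .$$

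We denote the five blocks by $x^{(1)},\dots,x^{(5)}$. The last block is a single coordinate, and $\Pi$ lies in the first block. There are $GL\ell k_0N=n$ points, in dimension $\ell+4\beta+b+2\le d$.

A *slice* is the set of points with a given copy and a given $l$. There are $T$ slices. A *cell* is the set of $N$ points of a slice with a given pair $(i,j)$.

*Queries.* A query is specified by an *active* slice with index $l^*$, a vector $\sigma\in\{0,1\}^b$, an integer $1\le t\le b+1$, and a set $S$ of pairs $(i,j)$. Put

$$\psi_t(a)=\min\{t,1+\langle\sigma,a\rangle\}\in[1,2b].$$

The query has three kinds of centers.

1. *Plain centers.* Each copy without the active slice receives the centers $(p,0)$ for $p\in\Pi$. Its points cost at most $b+3\le4b$.

2. *Guard centers.* If $L>1$, the copy with the active slice receives the centers $(p,\sqrt G\,e)$. Here $p\in\Pi$, and $e$ ranges over the $\beta$ coordinate vectors of the second block in the support of $c_{l^*}$.

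   A point with $l\ne l^*$ vanishes in one of these coordinates. By (12), some guard serves it at cost at most $\min\{4b,\|x\|^2\}+G$.

   For a point of the active slice, every guard costs at least $2\nu\sqrt{G/\beta}\ge24b^2\nu_0\sqrt G=24b^2T$. Here we used that $L>1$ implies $\nu_0=L\sqrt G>1$.

3. *Test centers.* For each $j$, let $\chi_j(x)=8b\langle c_j',x^{(3)}\rangle$ and consider the three affine functions

   $$\chi_j(x)+\frac{2b}R\sum_{i:(i,j)\in S}x^{(1)}_i,\qquad\chi_j(x)+t,\qquad\chi_j(x)+1+\langle\sigma,x^{(4)}\rangle .$$

   Each has the form $y_0+\langle y,x\rangle$ with $y_0\ge0$, $y\ge0$ and $\|y\|^2\le64b^2+4b^2L$. Thus $\|Wy/(2\nu)\|^2\le G\|y\|^2/4\le17b^2T$.

   Let $g$ equal $Wy/(2\nu)$ on the first four blocks, and choose $g^{(5)}\ge0$ so that $\|g\|^2=17b^2T+Wy_0$. Place the center $(0,g)$ in the copy with the active slice. By (12), its cost at $x$ is $\|x\|^2+17b^2T+W(y_0+\langle y,x\rangle)$.

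The query uses at most $\beta G|\Pi|+3k_0\le k$ centers.

*Costs.* The function $\chi_j$ vanishes on points with index $j$ and is at least $2b$ on all other points. For a point with indices $(i,j,a)$, the cheapest test center therefore costs

$$\|x\|^2+17b^2T+W\,\mathbf 1[(i,j)\in S]\,\psi_t(a). \tag{13}$$

This lies between $\|x\|^2+G$ and $23b^2T$. So the points of the active slice pay exactly (13). All other points pay a cost that does not depend on $\sigma$, $t$ or $S$. The total cost is at most

$$4bn+\frac nG\,G+\frac nT\,23b^2T\le28b^2n .$$

*Discrepancy.* Let the weights $w$ preserve the costs of these queries up to $1\pm2\varepsilon$, where $w=0$ on the $o$ omitted points. For a cell $\mathsf c$, let $\delta_{\mathsf c}\in\mathbb R^{\mathcal A}$ list the values of $w-1$ on it.

Fix a slice, $\sigma$ and $t$. Let $S$ consist of the cells of the slice with $\langle\delta_{\mathsf c},\psi_t\rangle>0$. Subtract the signed error of the query for the complement of $S$ from that of the query for $S$. Everything cancels except the last term of (13), which leaves

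$$W\sum_{\mathsf c\text{ in the slice}}|\langle\delta_{\mathsf c},\psi_t\rangle|\le112\,\varepsilon b^2n .$$

We have $\psi_1=1$ and $\psi_{t+1}-\psi_t=\mathbf 1[\langle\sigma,a\rangle\ge t]$. Hence

$$(-1)^{\langle\sigma,a\rangle}=\psi_1(a)+2\sum_{t=1}^b(-1)^t\big(\psi_{t+1}(a)-\psi_t(a)\big).$$

The absolute values of the coefficients sum to at most $5b$. Summing over all $T$ slices, we find that for every $\sigma$,

$$\sum_{\mathsf c}\Big|\sum_{a\in\mathcal A}\delta_{\mathsf c}(a)(-1)^{\langle\sigma,a\rangle}\Big|\le560\,\varepsilon b^3n\,T/W .$$

For uniformly random $\sigma$, the signs $(-1)^{\langle\sigma,a\rangle}$ are unbiased and four-wise independent. The inner sum then has second moment $\|\delta_{\mathsf c}\|^2$ and fourth moment at most $3\|\delta_{\mathsf c}\|^4$. By Hölder's inequality, its expected absolute value is at least $\|\delta_{\mathsf c}\|/\sqrt3$. This step follows Lemma 2.1 of Hu et al. (2026).

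Each omitted point gives an entry $-1$, so $\sum_{\mathsf c}\|\delta_{\mathsf c}\|\ge o/\sqrt N$. We conclude that

$$o\le970\,\varepsilon b^3n\,\frac{T\sqrt N}W=\frac{970\,\varepsilon b^3}\eta\,n\le\frac n2 .$$

The reduction in Section E.1 finishes the proof. ∎

## E.3 Proof of Theorem 3 i)

Put

$$\theta=\frac{\sqrt{k_0}}{\nu_0},\qquad h=\min\Big\{d_0,\ \sqrt{k_0},\ \frac{\nu_0^2}{\eta^2},\ \theta\sqrt{k_0},\ \theta\sqrt{d_0}\Big\}.$$

Both are powers of two, possibly with negative exponent. Since $\theta$ is within a factor $\mathcal L^{\mathcal O(1)}$ of $\sqrt{k\mu}$, the definition of $m^*$ gives

$$m^*\le\mathcal L^{\mathcal O(1)}\,k_0\nu_0^2\eta^{-2}\min\{1+h,\ \theta d_0\}.$$

It therefore suffices to satisfy the conditions of Lemma 6 with $\ell/L\ge\frac12\min\{1+h,\theta d_0\}$. There are three cases.

*Case $1\le h\le\theta^2$.* Take $L=1$, $\ell=h$ and $G=\max\{\nu_0^2,h\}$. Then $\nu_0^2\le G\le\nu_0^2/\eta^2$ and $\ell\le\min\{d_0,G\}$. Moreover, $G\ell=\max\{\nu_0^2h,h^2\}\le k_0$. So (A) holds, and $\ell/L=h\ge(1+h)/2$.

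*Case $h\ge1$ and $h>\theta^2$.* Take $L=h/\theta^2$, $\ell=hL$ and $G=k_0\theta^2/h^2\ge1$. Then $GL^2=\nu_0^2$ and $G\ell=k_0$. The bounds $h\le\theta\sqrt{d_0}$ and $h\le\sqrt{k_0}$ give $\ell\le d_0$ and $\ell\le\nu_0^2$. So (A) holds, and again $\ell/L=h$.

*Case $h<1$.* Then $\theta<1$. Take $G=k_0$, $L=1/\theta$ and $\ell=\min\{L,d_0\}$. Then $GL^2=\nu_0^2$ and (B) holds. Finally, $\ell/L=\min\{1,\theta d_0\}\ge\frac12\min\{1+h,\theta d_0\}$. ∎
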